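# Universal 2.030-Rounding for Multilayer Correlation Clustering without a Computer Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper shows that every explicit cluster-LP cover can be rounded, deterministically and in polynomial time, to a single partition whose cost is at most 2.030 times the fractional cost under every choice of probability weights. Its proof depends on a certificate with 1,871,766 integer coefficients. We prove the same theorem by hand. Our algorithm removes support sets while one sum over the remaining pairs is nonnegative. It then splits what is left along balls of radius 0.96, using the Repulsion operation of Cao and Xu. The analysis consists of two averaging arguments and a one-variable lemma, whose arithmetic comes down to two discriminants and one evaluation.

## 1 Introduction

Correlation clustering asks for a partition that disagrees as little as possible with given pairwise preferences (Bansal et al., 2004). In the multilayer version of Miyauchi et al. (2026), several layers of preferences share a vertex set, and a partition is judged by the $\ell_p$ norm of its layer costs. The weights are *probability weights* if, in each layer, the costs of joining and separating any pair add up to one.

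For this model, Anonymous (2026) proved a universal rounding theorem. From a fractional cluster cover alone, one can compute a partition that costs at most 2.030 times as much as the cover in every possible layer. The proof uses a six-mode pivot distribution and two tabulated variance functions. It ends in a four-variable inequality, verified by computer on 2,261 cells, and an analytic proof is left open.

**The obstacle: finalizing the pivot's cluster.** Clusters taken from the support of the cover are good enough on average for all pairs except those at distances between roughly 0.36 and 0.47. These pairs need to be joined more often, while pairs at distance near one must stay apart. A pivot rule that outputs a final cluster has to meet both demands at once, which leads to delicate decisions at distance about $1/2$ from the pivot.

**Our results.** We give an elementary, self-contained proof of the rounding theorem with the same constant and a deterministic polynomial-time algorithm (Theorem 1, Algorithm 1). The proof occupies Sections 3 and 4. For completeness, we also derive the two consequences obtained in the original paper (Theorem 2, Proposition 3).

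**Technical approach.** We measure each decision by its margin against the worst possible weights. A weighted sum of the margins of the support sets equals a sum $\kappa(U)$ over the pairs of unclustered vertices. If $\kappa(U)\ge0$, some support set can be removed without loss. If $\kappa(U)<0$, we may add a positive multiple of $\kappa(U)$ to the total margin, since this only lowers it. After this change, joining any pair at distance at most 0.96 is harmless. Moreover, every set of larger diameter can be cut without loss along a ball of that radius. We recurse on both sides of the cut, so the ball itself need not be a good cluster.

### 1.1 Related work

**Simultaneous guarantees.** Miyauchi et al. (2026) obtain factor four by rounding a metric. To our knowledge, the only earlier proof of factor 2.030 is that of Anonymous (2026). Table 1 compares it with ours.

*Table 1: Two proofs of Theorem 1.*

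| | Anonymous (2026) | This paper |
|---|---|---|
| Steps besides support sets | Six-mode correlated pivot | Split along a ball of one radius |
| Tuned data | Multiplier, mode table, 30 variance values | Multiplier and radius |
| Verified inequalities | Four variables, 2,261 cells | One variable, three intervals |
| Verification | 1,871,766 coefficients | Two discriminants, one evaluation |

**Rounding ingredients.** Three ideas below come from earlier work, and we prove each in the form we need.

- Passing to the worst weight on each pair is the reduction of Anonymous (2026, Lemma 4).
- Averaging over support sets is the cluster-based rounding of Cao et al. (2025), which descends from Kleinberg & Tardos (2002). Balancing it against a second procedure through pair budgets appears in Cao et al. (2025), García-Soriano & Schohn (2026, Remark 3.1), and Anonymous (2026, Section 3.1). Azizeddin & Kipouridis (2026) also run it as a first phase.
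- Splitting along a ball and recursing on both sides is *Repulsion*, introduced by Cao & Xu (2026) for constrained correlation clustering. Lemma 6 is their argument of summing over centers and grouping terms into two-edge paths (their Section 2.1), applied to different weights. Averaging over pivots goes back to Ailon et al. (2008) and van Zuylen & Williamson (2009).

Our contribution is the choice of shifted margins (5) and the observation that they satisfy the inequalities Repulsion needs (Lemma 5). This removes the correlated pivots, the variance terms, and the certificate.

## 2 Preliminaries and main results

### 2.1 Model and notation

**Costs.** Let $V$ have $n$ vertices, and put $\mathcal E=\binom V2$ and $m=|\mathcal E|$. For weights $a\in[0,1]^{\mathcal E}$ and separation values $x\in[0,1]^{\mathcal E}$, let

$$D_a(x)=\sum_{e\in\mathcal E}d_{a_e}(x_e),\qquad d_{a_e}(t)=(1-a_e)t+a_e(1-t).$$

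We identify a partition $C$ with the vector having $c_e=0$ on joined pairs and $c_e=1$ on separated pairs. Given rational layers $a_1,\dots,a_L$, write $\boldsymbol D(x)=(D_{a_\ell}(x))_{\ell\le L}$ and $\mathrm{OPT}_p=\min_C\|\boldsymbol D(C)\|_p$.

**Covers.** A *cover* gives each nonempty $S\subseteq V$ a weight $z_S\ge0$, with $\sum_{S\ni u}z_S=1$ for all $u$. Its *support sets* are those of positive weight. It is *explicit* if it is given as a list of support sets with rational weights. Its distances are

$$x_{uv}=1-\sum_{S\ni u,v}z_S=\sum_{S\ni u,\ S\not\ni v}z_S .$$

Thus the sets containing both $u$ and $v$ have total weight $1-x_{uv}$, and those containing exactly one have total weight $2x_{uv}$. A set that contains $u$ but not $w$ either contains $u$ but not $v$, or contains $v$ but not $w$. Hence $x_{uw}\le x_{uv}+x_{vw}$. Balls and diameters refer to $x$.

### 2.2 Main results

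The following three statements are due to Anonymous (2026). Throughout, $\rho=2.03$, and all decimals in formulas are exact.

**Theorem 1 (Universal rounding).** *There is a deterministic polynomial-time algorithm that takes an explicit cover with distances $x$ and outputs a partition $C$ with*

$$D_a(C)\le\rho\,D_a(x)\qquad\text{for all }a\in[0,1]^{\mathcal E}.$$

**Theorem 2 (Multilayer approximation).** *Fix $\varepsilon>0$ and $p\in[1,\infty]$. A randomized algorithm, running in time polynomial in the input length and $\log(1/\delta)$, finds with probability at least $1-\delta$ a partition $C$ with $\|\boldsymbol D(C)\|_p\le(\rho+\varepsilon)\,\mathrm{OPT}_p$.*

The proof of Theorem 1 relies on no outside result. Theorem 2, proved in Section 5, also uses the same single-layer LP solver as the original paper.

**Proposition 3 (Worst-layer gap).** *The relaxation that minimizes $\|\boldsymbol D(x)\|_\infty$ over covers has integrality gap between $2$ and $\rho$.*

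*Proof.* The relaxation is a rational LP, so Theorem 1 applies to one of its optimal solutions. For the lower bound we use the example of Anonymous (2026): one pair, with weight $0$ in one layer and $1$ in another. Both partitions have worst-layer cost $1$, whereas the average of their covers has worst-layer cost $1/2$. □

## 3 One margin for all weights

For a distance $t\in[0,1]$ and a decision $c\in\{0,1\}$, define the *margin*

$$\gamma_c(t)=\min_{a\in[0,1]}\{\rho\,d_a(t)-d_a(c)\}.$$

The minimum of an affine function of $a$ occurs at $a=0$ or $a=1$. The margins for joining and separating are therefore

$$\gamma_0(t)=\min\{\rho t,\ \rho(1-t)-1\},\qquad \gamma_1(t)=\min\{\rho t-1,\ \rho(1-t)\}.\tag{1}$$

For every weight vector $a$ we have $\rho D_a(x)-D_a(C)\ge\sum_e\gamma_{c_e}(x_e)$. So it suffices to find a partition with

$$\sum_{e\in\mathcal E}\gamma_{c_e}(x_e)\ge0.\tag{2}$$

Let $U$ be the set of unclustered vertices. Making $A\subseteq U$ a cluster decides the pairs of $U$ that meet $A$. Their total margin is

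$$M_U(A)=\sum_{e\in\binom A2}\gamma_0(x_e)+\sum_{v\in A,\ u\in U\setminus A}\gamma_1(x_{vu}).$$

Define

$$\kappa(t)=(1-t)\gamma_0(t)+2t\,\gamma_1(t),\qquad \kappa(U)=\sum_{e\in\binom U2}\kappa(x_e).\tag{3}$$

**Lemma 4 (Removing a support set).** *If $U\ne\varnothing$ and $\kappa(U)\ge0$, then some support set $S$ has $S\cap U\neq\varnothing$ and $M_U(S\cap U)\ge0$.*

*Proof.* A pair $e$ lies inside support sets of total weight $1-x_e$ and is cut by support sets of total weight $2x_e$. Hence

$$\sum_{S:\ S\cap U\ne\varnothing}z_S\,M_U(S\cap U)=\kappa(U)\ge0.\tag{4}$$

At least one support set meets $U$, and by (4) those that do cannot all have negative margin. □

## 4 Rounding by ball splitting

It remains to handle a set with $\kappa(U)<0$. Fix a multiplier and a radius, and define the *shifted margins* $f_0,f_1$:

$$\lambda=7.8,\qquad r=0.96,\qquad f_c(t)=\gamma_c(t)+\lambda\kappa(t).\tag{5}$$

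For any partition of $U$, the shift changes the total margin by $\lambda\kappa(U)<0$. It is therefore enough to make the total shifted margin nonnegative.

### 4.1 Bounds on the shifted margins

**Lemma 5.** *The functions in (5) satisfy:*

1. *$f_0(t)\ge0$ for $0\le t\le r$;*
2. *$f_1(t)\ge0$ for $r\le t\le1$;*
3. *$f_1(s)+f_1(t)\ge0$ whenever $s,t\in[0,r]$ and $s+t\ge r$.*

*Proof.* Put $\alpha=(\rho-1)/(2\rho)=103/406$, which lies between $0.25$ and $0.26$. From (1) and (3):

| Range of $t$ | $\gamma_0(t)$ | $\gamma_1(t)$ | $\kappa(t)$ |
|---|---|---|---|
| low, $[0,\alpha]$ | $\rho t$ | $\rho t-1$ | $t\,(\rho(1+t)-2)$ |
| middle, $[\alpha,1-\alpha]$ | $\rho(1-t)-1$ | $\rho t-1$ | $\rho(3t^2-2t+1)-(1+t)$ |
| high, $[1-\alpha,1]$ | $\rho(1-t)-1$ | $\rho(1-t)$ | $(1-t)(\rho(1+t)-1)$ |

In the middle range, substituting $t=\frac12-b$ gives

$$\gamma_0=0.015+2.03b,\qquad\gamma_1=0.015-2.03b,\qquad\kappa=6.09b^2-1.03b+0.0225.$$

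*Part 1.* In the low range, $\gamma_0$ and $\kappa$ are nonnegative. In the middle range,

$$f_0=47.502b^2-6.004b+0.1905>0,$$

because $6.004^2<36.1<190\cdot0.1905$ and $190<4\cdot47.502$. In the high range, $\gamma_0$ decreases and $\kappa'(t)=1-2\rho t<0$. So for $1-\alpha\le t\le r$,

$$f_0(t)\ge f_0(0.96)=-0.9188+0.312\cdot2.9788>0.$$

*Part 2.* In the high range, $\gamma_1$ and $\kappa$ are nonnegative.

*Part 3.* Let $\varphi(t)$ be $8(t-0.48)$ truncated to $[-1,1]$. This function is nondecreasing and satisfies $\varphi(r-t)=-\varphi(t)$. Hence $\varphi(s)+\varphi(t)\ge0$ when $s+t\ge r$, and it suffices to show $f_1\ge\varphi$ on $[0,r]$.

The table shows that $f_1-f_0=\gamma_1-\gamma_0$ is at least $-1$ everywhere and equals $1$ in the high range. By Part 1, $f_1\ge-1$ on $[0,r]$ and $f_1\ge1$ on $[1-\alpha,r]$. This settles the high range and also the low range, where $\varphi=-1$. In the middle range,

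$$f_1(t)-8(t-0.48)=47.502b^2-2.064b+0.0305>0,$$

because $2.064^2<4.3<190\cdot0.0305$. Thus $f_1(t)\ge\max\{-1,\ 8(t-0.48)\}\ge\varphi(t)$ there as well. □

### 4.2 Finding a nonnegative cut

We now apply the counting argument of Cao & Xu (2026).

**Lemma 6 (Splitting along a ball).** *Let $W\subseteq V$ have diameter greater than $r$, and for $w\in W$ let $B_w=\{v\in W:x_{wv}\le r\}$. Then some $w\in W$ has $B_w\ne W$ and*

$$F(w):=\sum_{v\in B_w,\ u\in W\setminus B_w}f_1(x_{vu})\ge0.$$

*Proof.* The total $\sum_{w\in W}F(w)$ is the sum of $f_1(x_{vu})$ over all triples $(w,v,u)\in W^3$ with $x_{wv}\le r<x_{wu}$. Triples with $x_{vu}>r$ contribute nonnegative terms, by Lemma 5(2). The other triples are exactly those with

$$x_{wv}\le r,\qquad x_{vu}\le r,\qquad x_{wu}>r.$$

Exchanging $w$ and $u$ matches these triples in pairs. Each pair contributes $f_1(x_{vu})+f_1(x_{vw})$. This is nonnegative by Lemma 5(3), since $x_{vu}+x_{vw}\ge x_{wu}>r$. Therefore $\sum_wF(w)\ge0$.

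Centers with $B_w=W$ contribute zero. Since the diameter exceeds $r$, there are also centers with $B_w\ne W$, and one of these must have $F(w)\ge0$. □

### 4.3 The algorithm and its analysis

> **Algorithm 1** Remove, then split
>
> **Input:** an explicit cover $z$.
>
> 1. Compute $x$ and set $U\leftarrow V$.
> 2. While $U\neq\varnothing$ and $\kappa(U)\ge0$: choose $S$ as in Lemma 4, output the cluster $S\cap U$, and set $U\leftarrow U\setminus S$.
> 3. If $U\ne\varnothing$, start with the single part $U$. While some part $W$ has diameter greater than $r$, choose $w$ as in Lemma 6 and replace $W$ by $B_w$ and $W\setminus B_w$. Output the final parts.

*Proof of Theorem 1.* Let $U$ be the set left after Step 2. Each pair outside $\binom U2$ is decided in exactly one iteration of that step. By Lemma 4, these pairs have nonnegative total margin. If $U$ is empty, this proves (2).

Otherwise $\kappa(U)<0$. Every joined pair in $U$ has distance at most $r$, so its shifted margin is nonnegative by Lemma 5(1). Every separated pair in $U$ is cut by exactly one split, and each split has nonnegative total shifted margin by Lemma 6. Consequently,

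$$\sum_{e\in\binom U2}\gamma_{c_e}(x_e)=\sum_{e\in\binom U2}f_{c_e}(x_e)-\lambda\kappa(U)>0,$$

and (2) holds in this case too.

For the running time, suppose there are $N$ support sets. Step 2 has at most $n$ iterations, each testing at most $N$ sets. Both sides of every split are nonempty, so Step 3 makes fewer than $n$ splits, each testing at most $n$ centers. This takes $O(n^3N+n^4)$ rational operations. Each tested margin is a sum of at most $m$ values of fixed piecewise quadratic functions at the distances $x_e$, so it has polynomial bit length. □

## 5 From rounding to a multilayer approximation

This section contains no new idea. It is a compact form of the averaging argument of Anonymous (2026, Section 5), which builds on Molinaro (2017) and Kesselheim & Singla (2020). As in that paper, a fixed finite $p$ is assumed to allow polynomial-time approximation of $(p-1)$th powers, as every rational $p$ does.

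We use the one-color case of the solver of Abbasi et al. (2026, Section 6 and Appendix C.3), in the form recorded by Anonymous (2026, Appendix C).

**Single-layer solver.** *Fix $\eta>0$. Given a rational $a\in[0,1]^{\mathcal E}$ and $\delta\in(0,1)$, a randomized algorithm outputs an explicit cover in time polynomial in the input length and $\log(1/\delta)$. With probability at least $1-\delta$, its distances satisfy $D_a(x)\le(1+\eta)\min_CD_a(C)$.*

*Proof of Theorem 2.* A partition that costs less than $1/2$ in every layer makes the strictly cheaper decision on every pair in every layer. It is then optimal and can be read off from the first layer. After testing for this case, we may assume that $m\ge1$ and that every partition costs at least $1/2$ in some layer.

Choose a rational $\eta\in(0,1]$ with $\rho(1+\eta)^5\le\rho+\varepsilon$. If $p<\infty$, put $q=p$. Otherwise let $q$ be the smallest positive integer with $(1+\eta)^q\ge L$. In both cases $\|\cdot\|_p\le\|\cdot\|_q\le(1+\eta)\|\cdot\|_p$ on $\mathbb R^L$. Set

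$$H=2\lceil q\rceil mL/\eta,\qquad T=\lceil2H/\eta\rceil.$$

Start from $s=0\in\mathbb R^L$ and repeat the following $T$ times. Choose multiples $w_\ell$ of $\eta/2$ with

$$(s_\ell+m)^{q-1}\le w_\ell\le(1+\eta)(s_\ell+m)^{q-1}.$$

Call the solver on $a=\sum_\ell w_\ell a_\ell/\sum_\ell w_\ell$ with failure probability $\delta/T$. Then add the resulting cost vector $v=\boldsymbol D(x)\in[0,m]^L$ to $s$. Both $T$ and the bit lengths of the weights are polynomial.

With probability at least $1-\delta$, all calls succeed. Let $C^*$ attain $\mathrm{OPT}_q$. The mean value theorem, the solver's guarantee, and Hölder's inequality give

$$\|s+v\|_q^q-\|s\|_q^q\le q\,w\cdot v\le q(1+\eta)\,w\cdot\boldsymbol D(C^*)\le q(1+\eta)^2(\|s\|_q+mL)^{q-1}\,\mathrm{OPT}_q.$$

Put $\Gamma=(1+\eta)^3\,\mathrm{OPT}_q$. For $R\ge H$ we have $(1+mL/R)^{q-1}\le e^{\eta/2}\le1+\eta$. So for such $R$, the bound $\|s\|_q\le R$ implies

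$$\|s+v\|_q^q\le R^q+q\Gamma R^{q-1}\le(R+\Gamma)^q.$$

By induction, the final vector satisfies $\|s\|_q\le H+T\Gamma$.

The average of the $T$ covers is an explicit cover with cost vector $s/T$. Since $H/T\le\eta/2\le\eta\,\mathrm{OPT}_q$,

$$\|s/T\|_p\le\|s/T\|_q\le(1+\eta)^4\,\mathrm{OPT}_q\le(1+\eta)^5\,\mathrm{OPT}_p.$$

Rounding this cover by Theorem 1 multiplies each layer cost by at most $\rho$. □

## 6 Conclusion

Universal 2.030-rounding needs only two properties of a cover: the support average (4) and the triangle inequality. The sign of $\kappa(U)$ determines which one to use. The margins in Lemma 5 are small, and we do not claim a better constant. Whether universal rounding is possible with factor 2, as asked by Anonymous (2026), is not settled here.

## References

Fateme Abbasi, Hyung-Chan An, Jarosław Byrka, Changyeol Lee, and Yongho Shin. Approximating (weighted) chromatic correlation clustering via cluster LP. arXiv:2510.13446v2, 2026.

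Nir Ailon, Moses Charikar, and Alantha Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5), 2008.

Anonymous. Universal 2.030-rounding for multilayer correlation clustering with probability weights. Submission to ICLR 2027, 2026.

Sina Azizeddin and Evangelos Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007, 2026.

Nikhil Bansal, Avrim Blum, and Shuchi Chawla. Correlation clustering. *Machine Learning*, 56:89–113, 2004.

Nairen Cao, Vincent Cohen-Addad, Euiwoong Lee, Shi Li, Alantha Newman, and Lukas Vogl. Understanding the cluster LP for correlation clustering. arXiv:2404.17509v3, 2025. Conference version in STOC 2024.

Yixin Cao and Ying Xu. Optimal approximation for constrained correlation clustering via Repulsion. arXiv:2611.04784, 2026.

David García-Soriano and Antoine Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829, version of November 4, 2026.

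Thomas Kesselheim and Sahil Singla. Online learning with vector costs and bandits with knapsacks. In *COLT*, pp. 2286–2305, 2020.

Jon Kleinberg and Éva Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639, 2002.

Atsushi Miyauchi, Florian Adriaens, Francesco Bonchi, and Nikolaj Tatti. Multilayer correlation clustering. In *AISTATS*, PMLR 300, pp. 2908–2916, 2026.

Marco Molinaro. Online and random-order load balancing simultaneously. In *SODA*, pp. 1638–1650, 2017.

Anke van Zuylen and David P. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Mathematics of Operations Research*, 34(3):594–620, 2009.
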